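# SEVEN RANDOM LOADS DETERMINE A SHEAR MODULUS OF BOUNDED VARIATION UP TO SCALE IN PLANE INCOMPRESSIBLE ELASTICITY IMAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work treats the uniqueness question behind total variation methods for elasticity imaging. We consider an incompressible isotropic body in plane strain that occupies a bounded, simply connected Lipschitz domain. Its shear modulus is any function of bounded variation lying between two positive constants. We prove that, for almost every choice of seven boundary displacements, the interior displacement fields determine the modulus up to a constant factor among all bounded functions of bounded variation. The pressure and the tractions are unknown, and no nondegeneracy of the strain or regularity of the interfaces is assumed. The proof replaces unique continuation by a dimension count. As a consequence, once the scale is calibrated, the total variation regularized output least-squares, modified output least-squares, and energy output least-squares methods converge to the true modulus for these loads and divergence-free data.

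**Keywords.** Elasticity imaging; Parameter identification; Bounded variation; Uniqueness; Saddle point problems.

## 1. INTRODUCTION

A tumor is usually stiffer than the tissue around it, and the change in stiffness can be abrupt. Elasticity imaging looks for this change by deforming the tissue and recording its interior displacement. For an incompressible body $\Omega\subset\mathbb R^2$ in plane strain, the displacement $u$ and the pressure $p$ satisfy

$$-\nabla\cdot\big(2\mu\,\varepsilon(u)+pI\big)=0\ \text{ in }\Omega,\tag{1.1a}$$
$$\operatorname{div}u=0\ \text{ in }\Omega,\tag{1.1b}$$
$$u=g\ \text{ on }\partial\Omega.\tag{1.1c}$$

Here $\varepsilon(u)$ is the symmetric gradient, $g$ is the load, and $\mu$ is the shear modulus. The inverse problem asks for $\mu$ when $u$ is measured and $p$ is not. Since $\mu$ and $c\mu$ produce the same displacement, a constant factor must be fixed by calibration.

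Babaniyi et al. [6] study three objectives for this problem: the output least-squares (OLS), the modified output least-squares (MOLS), and the energy output least-squares (EOLS). They prove that regularized minimizers exist and that the MOLS objective is convex. To recover a discontinuous inclusion numerically, they regularize by total variation. This raises the question of whether displacement data determine $\mu$ in the class $BV$ that the regularizer selects.

One displacement field does not suffice in general [8]. Two fields determine a smooth modulus up to four constants if their strains are nondegenerate [9]. The stability results in [5, 7, 20], and the results for discontinuous moduli in [4], also rest on nondegeneracy or ellipticity conditions on the measured strain. Such conditions are usually obtained from complex geometrical optics solutions [14] or from Runge approximation [1, 2]. The first method needs smooth coefficients. The second needs unique continuation, whose standard form in elasticity assumes a Lipschitz shear modulus [16]. Neither is available for a general $BV$ modulus, whose interfaces may be dense and whose derivative may have a Cantor part. Recent counterexamples for the Calderón problem [12, 17] show that uniqueness for rough coefficients cannot be taken for granted.

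1.1. **Main contributions.** Let $\Omega$ be a bounded, simply connected Lipschitz domain, and let $\mu\in BV(\Omega)$ lie between two positive constants.

(1) Seven random loads almost surely determine $\mu$ up to scale among all bounded $BV$ functions. Measurements in a connected open subset determine $\mu$ up to scale in that subset (Theorem 2.1).

(2) Solutions of (1.1) realize all third-order jets of their potentials outside a set that meets every Lipschitz graph in zero length (Theorem 3.1). This is the substitute for Runge approximation.

(3) For these loads and divergence-free data, the calibrated OLS, MOLS, and EOLS problems with total variation regularization converge to the true modulus (Theorem 7.1).

The results are planar, and the loads act on the whole boundary. We do not claim that seven is optimal, and we obtain no rate of convergence.

Several ingredients have precedents. Complex potentials are classical; see [15] for a related reduction of the Stokes system. Counting local linear conditions is the method of [10, 13], and subspaces of small codimension are used for the Calderón problem in [12]. Lemma 3.2 is a three-scale argument in the manner of Simon [18]. The reduction to finitely many loads follows the idea of [1, 2], combined with Brin's argument for the Hölder continuity of stable subspaces [11]. The new step is the count in Section 5. Against a polynomial weight of degree $2k$, an arbitrarily small multiple of $k$ linear conditions restores a maximum principle, however large the variation of $\mu$ is.

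The paper has seven sections. Section 2 formulates the problem, and Section 3 introduces jets. Section 4 contains local weighted estimates, which Section 5 assembles into the count. Section 6 proves uniqueness, and Section 7 treats the optimization formulations.

## 2. INVERSE PROBLEM FORMULATION

Throughout, $\Omega\subset\mathbb R^2=\mathbb C$ is a bounded, simply connected Lipschitz domain, and

$$\mu\in BV(\Omega),\qquad \alpha\le\mu\le\beta,\qquad 0<\alpha\le1\le\beta.\tag{2.1}$$

We extend $\mu$ by $1$ to the plane. Then $D\mu=\nu|D\mu|$ is a finite measure supported in $\overline\Omega$, with $|\nu|=1$. Standard facts about $BV$ functions are taken from [3].

Let $\mathcal G$ be the space of $g\in H^{1/2}(\partial\Omega)^2$ with zero flux. For $g\in\mathcal G$, problem (1.1) has a unique weak solution $u\in H^1(\Omega)^2$, with $p$ unique up to a constant. Fix unit vectors $e_1,e_2,\dots$ whose span is dense in $\mathcal G$. A *random load* is $\sum_i2^{-i}\xi_ie_i$, where the $\xi_i$ are independent standard Gaussian variables. Its law does not depend on $\mu$.

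**Theorem 2.1.** *Assume (2.1), and let $u_1,\dots,u_7$ solve (1.1) for independent random loads $g_1,\dots,g_7$. With probability one, the following holds for every connected open $\omega\subset\Omega$ and every $\mu'\in BV(\omega)\cap L^\infty(\omega)$. If*

$$\int_\omega\mu'\,\varepsilon(u_j)\cdot\varepsilon(v)=0\quad\text{for } j=1,\dots,7\text{ and all divergence-free }v\in C_c^\infty(\omega)^2,\tag{2.2}$$

*then $\mu'=c\mu$ a.e. in $\omega$ for a constant $c$.*

To prove this, we pass to potentials. Write $z=x+iy$ and

$$u=(\psi_y,-\psi_x),\qquad 2\mu\varepsilon(u)+pI=2\operatorname{cof}\nabla^2\varphi,$$

with real $\varphi,\psi\in H^2$. The trace-free part of the second identity is $\bar\partial^2\varphi=i\mu\bar\partial^2\psi$. For $f=\varphi-i\psi$, it reads

$$\bar\partial^2f=\eta\,\overline{\partial^2f},\qquad \eta=\frac{\mu-1}{\mu+1}.\tag{2.3}$$

Conversely, (2.3) gives (1.1a) and (1.1b) with $p=\Delta\varphi$. From now on, a *solution* is an $H^2_{\rm loc}$ solution of (2.3). All dimensions and linear conditions are over $\mathbb R$. The eight-dimensional space $\mathcal T$ given by $\varphi,\psi\in\operatorname{span}\{1,x,y,|z|^2\}$ consists of solutions with zero strain.

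A function $h$ with $\bar\partial^2h=0$ is called *bianalytic*. It has the form $A+\bar zB$ with $A,B$ holomorphic. The bounded function $\mathcal E=\bar z/(\pi z)$ is a fundamental solution of $\bar\partial^2$.

The operator $\mathcal B=\partial^2\mathcal E*$ is an isometry of $L^2$, so its $L^q$ norm tends to $1$ as $q\to2$. Let $\eta$ be any complex function with $\|\eta\|_\infty\le(\beta-\alpha)/(\beta+\alpha)$. Then $v\mapsto v-\eta\overline{\mathcal Bv}$ is invertible on $L^q$ for $q$ near $2$, and by interpolation on the Lorentz space $L^{2,\infty}$. In each of these spaces,

$$\|\nabla^2G\|\le C\,\|\bar\partial^2G-\eta\,\overline{\partial^2G}\|\quad\text{for compactly supported }G\in H^2.\tag{2.4}$$

The usual cutoff argument gives $\|f\|_{W^{2,q}(B_{1/2})}\le C\|f\|_{L^2(B_1)}$ for solutions, with some $q>2$. It also gives the following *compactness property*. If $\mu_j\to\mu_\infty$ in $L^1$, with values in $[\alpha,\beta]$, then uniformly bounded solutions $f_j$ have a subsequence converging in $H^2_{\rm loc}$ to a solution for $\mu_\infty$.

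For a bianalytic polynomial $h$, solve $v-\eta\overline{\mathcal Bv}=\eta\overline{\partial^2h}$. Then $h+\mathcal E*v$ is a solution in the whole plane, and it determines $h$. Polynomials of degree at most $d$ thus give a space $V_d$ of entire solutions with

$$\dim V_d=4d+2,\qquad f(z)=O(|z|^d)\ \text{ as } z\to\infty\quad(f\in V_d).\tag{2.5}$$

We put $V=\bigcup_dV_d$.

## 3. JETS OF SOLUTIONS

3.1. **Straight interfaces.** A *model* is a coefficient with values in $[\alpha,\beta]$ that is constant on each side of a line through $0$. Take the line to be the real axis, with the value $\mu_-$ below and $\mu_+$ above. By tangential difference quotients, model solutions are smooth up to the line from either side, with the usual scale-invariant estimates.

For a bianalytic function $H=A-2iyB$ below the line, define above the line

$$H^\sharp=A^*-2iy\big((A^*)'-B^*\big),\qquad A^*(z)=\overline{A(\bar z)},\quad B^*(z)=\overline{B(\bar z)}.$$

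This function is bianalytic and has the same value and gradient on the line as $\overline H$. Moreover,

$$|H^\sharp(z)|\le C\big(|H|+|y||\nabla H|+y^2|\nabla^2H|\big)(\bar z).\tag{3.1}$$

Given a model solution in a disk centered on the line, set

$$H=\varphi-i\mu_-\psi\ \text{ below},\qquad H=\frac{2\mu_-(\varphi-i\mu_+\psi)+(\mu_+-\mu_-)H^\sharp}{\mu_++\mu_-}\ \text{ above}.\tag{3.2}$$

The two expressions match to first order on the line, so $H$ is bianalytic in the disk. Formula (3.2) can be solved for $f$. Hence $f\mapsto H$ is a linear bijection, and it preserves homogeneity about each point of the line.

Write $\|f\|_{z,r}=\sup_{B(z,r)}|f|$. It follows that a model solution has an expansion at $0$ in homogeneous piecewise polynomials. The terms of degree at most $m$ range over a space of dimension $4m+2$. If these terms vanish, Cauchy's estimates give

$$\|f\|_{0,r}\le(Cr)^{m+1}\|f\|_{0,1},\tag{3.3}$$

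with $C$ independent of $m$.

3.2. **Flat points.** Let $\operatorname{fl}(z,r)$ be the $L^1(B_1)$ distance from $\mu(z+r\,\cdot)$ to the set of models. A point is *flat* if $\operatorname{fl}(z,r)\to0$ as $r\to0$. A set is *uniformly flat* if this convergence is uniform on it. By the Federer–Vol'pert theorem, $\mathcal H^1$-almost every point is a Lebesgue point or a jump point of $\mu$, and hence is flat.

At a flat point $z$, let $Z_z^m$ consist of the solutions with $\|f\|_{z,r}=o(r^{m+1/2})$. For a linear space $Y$ of solutions, define

$$d_m(Y,z)=\dim Y/(Y\cap Z^m_z).$$

This is the number of independent $m$-jets that $Y$ realizes at $z$. We shall see that it is at most $4m+2$.

**Theorem 3.1.** *Assume (2.1). Then $d_3(V,z)=14$ for $\mathcal H^1$-almost every $z$ on every Lipschitz graph contained in $\Omega$.*

The proof is completed in Section 5. We begin with three lemmas.

**Lemma 3.2.** *Let $m<s<m+1$. There are $\delta,C>0$ such that the following hold at every flat point $z$.*

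(a) *If $\operatorname{fl}(z,r')\le\delta$ for all $r'\le r$, then $\|f\|_{z,tr}\le Ct^s\|f\|_{z,r}$ for $0<t\le1$ and all solutions $f\in Z_z^m$ in $B(z,r)$.*

(b) *If $Y$ is finite-dimensional and $Y\cap Z_z^m=\{0\}$, then $\|f\|_{z,tr}\ge C^{-1}t^s\|f\|_{z,r}$ for all small $r$, all $f\in Y$, and $0<t\le1$.*

*Proof.* For a model solution, separating the terms of degree at most $m$ gives

$$\|f\|_{0,1/L}\le C_m\big(L^m\|f\|_{0,1/L^2}+L^{-m-1}\|f\|_{0,1}\big).$$

Choose $L$ large and then, by the compactness property, $\delta$ small. If $r$ is as in (a), the numbers $a_j=L^{js}\|f\|_{z,rL^{-j}}$ then satisfy

$$a_j\le\tfrac12\max(a_{j-1},a_{j+1}).$$

There are two alternatives. Either $a_j\le a_{j-1}/2$ for all $j$, or this fails for some $j$ and $a_{i+1}\ge2a_i>0$ for all $i\ge j$.

In the first case $f$ decays faster than a power larger than $s$. In the second it decays more slowly than a power smaller than $s$. Each case therefore holds for an open set of $s\in(m,m+1)$, so the case does not depend on $s$. Thus the first case is equivalent to $f\in Z^m_z$, which proves (a).

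For (b), the inequality $a_j>a_{j-1}/2$ is open in $f$. By compactness of the unit sphere of $Y$, the growth starts from a common index. □

Let $z$ be flat and $r_j\to0$, and suppose that $\mu(z+r_j\cdot)$ converges to a model. The *blow-up* $Y_\infty$ of $Y$ consists of the locally uniform limits in $B_1$ of uniformly bounded sequences $f_j(z+r_j\cdot)$ with $f_j\in Y$. It is a linear space of model solutions.

**Lemma 3.3.** (a) *After passing to a subsequence, $d_m(Y,z)\le d_m(Y_\infty,0)\le4m+2$ for all $m$.*

(b) *If the points $z_j$ lie in a uniformly flat set and $(z_j-z)/r_j\to w\in B_1$, then $d_m(Y_\infty,w)\le\liminf d_m(Y,z_j)$.*

*Proof.* Take a finite-dimensional subspace of $Y$ that meets $Z_z^m$ trivially. Choose bases in which the norms $\|\cdot\|_{z,r_j}$ are uniformly equivalent to the Euclidean norm, and pass to the limit. By Lemma 3.2(b) with $s=m+1/2$, no nonzero combination of the limits lies in $Z_0^m$. A diagonal argument gives (a).

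For (b), take more than $\liminf d_m(Y,z_j)$ elements of $Y_\infty$. Along a subsequence, some combination of their approximants, with a unit coefficient vector, lies in $Z^m_{z_j}$. By Lemma 3.2(a) with $s=m+3/4$, the limiting combination lies in $Z^m_w$. □

The same argument without rescaling shows that $d_m(Y,\cdot)$ is lower semicontinuous on the flat points where $\operatorname{fl}(z,r)\le\delta$ for all $r\le1/j$. It is therefore a Borel function.

The next lemma turns one missing jet along a curve into the loss of a quarter of all jets.

**Lemma 3.4.** *If Theorem 3.1 fails, there are a compact Lipschitz graph $\Gamma\subset\Omega$, a compact uniformly flat set $S\subset\Gamma$ with $\mathcal H^1(S)>0$, and a constant $C_0$ such that*

$$d_m(V,z)\le3m+C_0\quad\text{for all }z\in S\text{ and all }m.\tag{3.4}$$

*Proof.* By Egorov's theorem, $d_3(V,\cdot)\le13$ on a uniformly flat subset of positive length of some $\Gamma$. Almost every point $z$ of this subset is a density point at which $\Gamma$ has a tangent. Almost every such point is either a Lebesgue point of $\mu$ or a jump point whose interface is that tangent. Blow up at $z$ and take the tangent as the real axis. By Lemma 3.3(b), $d_3(V_\infty,t)\le13$ for all $t\in(-1,1)$.

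Represent the elements of $V_\infty$ by $H=A-2iyB$ as in (3.2). The $m$-jet of $H$ at $t$ consists of the $m$-jets of $\operatorname{Re}A,\operatorname{Im}A$ and the $(m-1)$-jets of $\operatorname{Re}B,\operatorname{Im}B$ along the axis.

Let $l\le13$ be the largest rank of the $3$-jet map on $V_\infty$ as $t$ varies. Choose an $l\times l$ minor that is not identically zero. Border it by one more row and by an arbitrary element of $V_\infty$. The bordered determinant vanishes identically. This is a nontrivial linear differential relation, with analytic coefficients, satisfied by the four functions for every element of $V_\infty$.

On at least one of the four functions, the relation acts by a nonzero operator. This operator sends $t^j$ to $\pi(j)t^{j+h}$ plus higher powers, for a fixed integer $h$ and a nonzero polynomial $\pi$. The Taylor coefficients of the relation up to order $m-3$ therefore impose at least $m-C$ independent conditions on the $m$-jet at $0$.

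By Lemma 3.3(a), $d_m(V,z)\le3m+C(z)$. Restrict to a compact subset of positive length on which $C(z)$ is bounded. □

## 4. LOCAL ESTIMATES WITH A HOLOMORPHIC WEIGHT

The first lemma handles disks near an interface.

**Lemma 4.1.** *Let $K\ge2$, $0<\theta<1$, and $\zeta\in\mathbb C$ with $|\zeta|\le K$. There are $C(K,\theta)$ linear conditions on bounded solutions in $B_1$ that imply*

$$\sup_{B_{1/8}}|e^{-\zeta z}f|\le\theta\sup_{B_1}|e^{-\zeta z}f|.$$

*If $\operatorname{fl}(0,1)\le\delta(K,\theta)$, then $C\log(K/\theta)$ conditions suffice.*

*Proof.* Uniformly bounded solutions are equicontinuous on $B_{1/2}$. Vanishing on a sufficiently fine grid gives the first assertion.

Next suppose that $\mu$ is a model and $|f|\le|e^{\zeta z}|$. Orient the line so that $|e^{\zeta\bar z}|\le|e^{\zeta z}|$ above it. Local estimates at scale $1/K$, together with (3.1) and (3.2), give $|e^{-\zeta z}H|\le CK^2$ on $B_{2/3}$.

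The function $e^{-\zeta z}H$ is bianalytic. If it vanishes to order $M$ at $0$, then it and its first two derivatives are at most $CK^22^{-M}$ on $B_{1/8}$. Solving (3.2) for $f$ gives $|e^{-\zeta z}f|\le CK^42^{-M}$ there. So $M=C\log(K/\theta)$ suffices.

Finally, let $\mu$ be close to a model with coefficient $\eta_0$ in (2.3). The error $(\eta-\eta_0)\overline{\partial^2f}$ is small in $L^2(B_{7/8})$, by the $W^{2,q}$ estimate. Solve $v-\eta_01_{B_{7/8}}\overline{\mathcal Bv}=1_{B_{7/8}}(\eta-\eta_0)\overline{\partial^2f}$. Then $f-\mathcal E*v$ is a model solution in $B_{7/8}$ that depends linearly on $f$. Also $\|\mathcal E*v\|_\infty\le o(1)\|f\|_{0,1}$ as $\delta\to0$. Impose the preceding conditions on this model solution. □

The second lemma handles regions much larger than the wavelength $1/K$. It allows a large value of $K|D\mu|$, provided that $D\mu$ points essentially in one direction.

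**Lemma 4.2.** *Fix a disk or annulus $U$, an open set $U_0\Subset U$, and $C_1>0$. Let $\Lambda$ be large and $K\ge\Lambda^{17}$. Let $P$ be holomorphic and zero-free in $U$, with $\zeta=P'/P$ satisfying $|\zeta|\le C_1K$. Assume one of the following:*

(a) *$K|D\mu|(U)\le2\Lambda^{-1/2}$;*

(b) *$K|D\mu|(U)\le\Lambda$, and for some unit vector $\tau\in\mathbb C$,*
$$K|\partial_\tau\mu|(U)\le\Lambda^{-4},\qquad|\operatorname{Im}(\zeta\tau)|\ge K/\Lambda\ \text{ in }U.$$

*Then there is a smooth $\mu_0$ with values in $[\alpha,\beta]$ with the following property. For every solution $f$, the function $w=(\varphi-i\mu_0\psi)/P$ differs on $U_0$ from a bianalytic function by at most $C\Lambda^{-1/2}\sup_U|f/P|$.*

*Proof.* Fix $\chi\in C_c^\infty(U)$ equal to $1$ on $U_0$. Norms of coefficients below are taken on a fixed neighborhood of $\operatorname{supp}\chi$. In this proof, put

$$\eta=\frac{\mu-\mu_0}{\mu+\mu_0},\qquad e=\overline P/P.$$

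We first choose $\mu_0$, a first-order derivative $\mathcal D$ with constant coefficients, and a function $b$ such that $\bar\zeta^2e=b\,\mathcal De$ and

$$\|\nabla\mu_0\|_{C^1}+(K+\|b\|_\infty)\|\eta\|_{L^{2,1}}+\|b\|_\infty\|\mathcal D\eta\|_{\mathcal M}+\|\nabla b\|_\infty\|\eta\|_{L^1}\le C\Lambda^{-1/2}.\tag{4.1}$$

Here $\|\cdot\|_{\mathcal M}$ is the total mass. Cauchy's estimate gives $|\zeta'|\le CK$.

In case (a), take $\mu_0$ to be the mean of $\mu$, $\mathcal D=\bar\partial$, and $b=\bar\zeta$. Then (4.1) follows from the embedding $BV\subset L^{2,1}$.

In case (b), let $\mu_0$ be the mollification of $\mu$ at scale $\Lambda^{-5}$. Then $\|\nabla\mu_0\|_{C^1}\le C\Lambda^{16}/K$, and

$$K\|\eta\|_{L^1}+K\|\partial_\tau\eta\|_{\mathcal M}\le C\Lambda^{-4},\qquad K\|D\eta\|_{\mathcal M}\le C\Lambda.$$

For compactly supported $v$, an area-preserving linear rescaling of $\|v\|_{L^{2,1}}\le C\|Dv\|_{\mathcal M}$ gives $\|v\|_{L^{2,1}}^2\le C\|\partial_\tau v\|_{\mathcal M}\|Dv\|_{\mathcal M}$. After a cutoff, this yields $K\|\eta\|_{L^{2,1}}\le C\Lambda^{-3/2}$. Take $\mathcal D=\partial_\tau$ and $b=\bar\zeta^2/(-2i\operatorname{Im}(\zeta\tau))$. Since $|b|\le C\Lambda K$ and $|\n', b|\le C\Lambda^2K$ for every first derivative $b'$ of $b$, (4.1) follows.

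Normalize $\sup_U|f/P|=1$ and put $v=\psi/P$. Since $1/P$ commutes with $\bar\partial$, the equation becomes

$$\bar\partial^2w=\eta\,\bar\partial^2(e\bar w)-i(1+\eta)\Theta,\qquad\Theta=2\bar\partial(v\bar\partial\mu_0)-v\bar\partial^2\mu_0.$$

Interior estimates on disks of radius comparable to $1/K$ give $\|\nabla w\|_2+\|\nabla v\|_2\le CK$ on $\operatorname{supp}\chi$. Hence $G=\chi w$ satisfies

$$\bar\partial^2G=\eta e\,\overline{\big(\partial^2G+2\zeta\partial G+(\zeta'+\zeta^2)G\big)}+\eta F-i\chi\Theta+\big(2\bar\partial(w\bar\partial\chi)-w\bar\partial^2\chi\big),\tag{4.2}$$

where $F$, $\chi\Theta$, and the last bracket have $L^2$ norms at most $CK$. Put $X=1+\|\nabla G\|_{L^{2,\infty}}$. By (2.4) and (4.1),

$$\|\nabla^2G\|_{L^{2,\infty}}\le CKX.\tag{4.3}$$

Let $[F_0]$ be the infimum of $\|F_1\|_{\mathcal M}+\|F_2\|_{L^{2,1}}$ over decompositions $F_0=F_1+\operatorname{div}F_2$. We have $\mathcal E\in L^\infty$ and $\nabla\mathcal E\in L^{2,\infty}$, and $\nabla^2\mathcal E*$ is bounded on $L^2$. Therefore

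$$\|\mathcal E*F_0\|_\infty+\|\nabla\mathcal E*F_0\|_{L^{2,\infty}}\le C[F_0].\tag{4.4}$$

We claim that every term on the right of (4.2), except the last bracket, has $[\,\cdot\,]\le C\Lambda^{-1/2}X$. For $\chi\Theta$, this follows from its definition. For the term containing $\zeta^2$, use (4.1) and

$$\eta e\bar\zeta^2\overline G=\mathcal D(\eta eb\overline G)-eb\overline G\,\mathcal D\eta-\eta e\,\mathcal D(b\overline G).$$

The remaining terms are bounded in $L^1$ by (4.1), (4.3), and the duality of $L^{2,1}$ and $L^{2,\infty}$.

The last bracket has $[\,\cdot\,]\le C$. Since $G=\mathcal E*\bar\partial^2G$, we obtain $X\le C+C\Lambda^{-1/2}X$, so $X\le C$. The convolution of $\mathcal E$ with the last bracket is bianalytic in $U_0$. By (4.4), it differs from $w$ there by at most $C\Lambda^{-1/2}$. □

The third lemma counts the disks on which conditions will be imposed. Let $\lambda$ be a compactly supported, nonatomic measure of finite mass $|\lambda|>1$, and fix $T\ge100$. The function

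$$r_0(z)=\sup\{t:\lambda(B(z,t))\le1\}$$

is positive and $1$-Lipschitz. Write $t=r_0(z)$. We call $z$ *annular* if there is a point $o$ with $|z-o|\le2t$ such that

$$\lambda(B(o,t/T))>1,\qquad\lambda\{w:t/T<|w-o|<Tt\}\le1.$$

In that case $r_0(w)\le|w-o|+t/T$ for all $w$. In particular, $|z-o|\ge t/2$.

**Lemma 4.3.** *Every set of nonannular points is covered by $C_T|\lambda|$ disks $B(z,r_0(z)/32)$ centered in that set.*

*Proof.* Use finitely many shifted dyadic grids such that every disk lies in a square of comparable size from one of them. Call a square *heavy* if its mass exceeds $1$. To $z$ assign a square $Q\supset B(z,(T+2)t)$ of side comparable to $Tt$. This square is heavy.

Choose $j=j(T)$ so that descendants of $Q$ in generation $j$ have diameter less than $t/T$. Suppose that one such descendant $Q'$ is heavy and $\lambda(Q\setminus Q')\le1$. Then $Q'$ meets $B(z,3t/2)$, and $z$ is annular with $o\in Q'$.

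It remains to count the heavy squares with no such descendant. In one grid, the tree of heavy squares has at most $|\lambda|$ leaves, and hence at most $|\lambda|$ branching squares. At most $2(j+1)|\lambda|$ squares lie within $j$ generations above one of these.

Any other heavy square $Q$ has a unique heavy descendant $Q'$ in generation $j$. The set $Q\setminus Q'$ is then a union of maximal nonheavy squares, and each of these is used for at most $j$ squares $Q$. So $\lambda(Q\setminus Q')>1$ occurs at most $j|\lambda|$ times.

Finally, the points assigned to one square are covered by $C_T$ disks of the required form. □

## 5. THE DIMENSION COUNT

*Proof of Theorem 3.1.* Suppose that the theorem fails, and take $\Gamma,S,C_0$ from Lemma 3.4. We shall find a nonzero entire solution whose weighted modulus tends to zero at infinity but has no maximum.

Parameters are chosen in the following order: $T$ large, $\vartheta$ small, $\Lambda$ large, $m$ a large multiple of $6$, and finally $n\to\infty$. Put $k=mn$ and $R=\Lambda^{17}$.

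*Step 1. The polynomial weight.* We use the following form of the solution of Denjoy's conjecture [19, Chapter 4]. A compact subset $S$ of positive length of a Lipschitz graph supports a probability measure $\sigma\le C\mathcal H^1$ whose Cauchy transform is bounded off $S$.

Order $\Gamma$ from one end, and let $z_j\in S$ be the first point at which the accumulated $\sigma$-mass equals $j/n$, for $1\le j\le n$. Then $|z_i-z_j|\ge2c_0|i-j|/n$ for some $c_0>0$. Integration by parts along $\Gamma$ gives

$$\Big|\sum_j\frac1{z-z_j}-n\int\frac{d\sigma(w)}{z-w}\Big|\le\int_\Gamma\frac{d\mathcal H^1(w)}{|z-w|^2}\le\frac C{\operatorname{dist}(z,\Gamma)}.\tag{5.1}$$

Let $\Omega_1$ be the $1$-neighborhood of $\Omega$. Let $a$ lie in a fixed disk at distance at least $2$ from $\Omega$, and set

$$P(z)=(z-a)^k\prod_{j=1}^n(z-z_j)^m,\qquad\zeta=P'/P.$$

Uniformly on compact subsets of $\overline{\Omega_1}\setminus\Gamma$,

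$$\zeta/k\to\zeta_\infty=\frac1{z-a}+\int\frac{d\sigma(w)}{z-w}.$$

If $z_l$ is the point $z_j$ nearest to $z\in\Omega_1$, then

$$\Big|\zeta(z)-\frac m{z-z_l}\Big|\le Ck.\tag{5.2}$$

For $\operatorname{dist}(z,\Gamma)\ge1/n$, this follows from (5.1). Otherwise, compare with a point within $C/n$ of $z$ whose distance from $\Gamma$ is at least $1/n$. The terms with $j\ne l$ change in total by at most $Cn\sum|j-l|^{-2}$.

Let $W$ be obtained from $|P|$ by replacing each $|z-z_j|$ by $\max(|z-z_j|,\vartheta/n)$. We call the disks $B(z_j,4T^2\vartheta/n)$ the *cores*.

*Step 2. The local length scale.* For each $z\in\overline\Omega\setminus\Gamma$, the set of $a$ with $|\operatorname{Re}(\zeta_\infty(z)\nu(z))|<2/\Lambda$ has area at most $C/\Lambda$. By Fubini's theorem, we can choose $a$, and then $d>0$, so that

$$E=\{z\in\overline\Omega\setminus\Gamma:\ |\operatorname{Re}(\zeta_\infty\nu)|<2/\Lambda\ \text{ or }\ \operatorname{dist}(z,\Gamma)<d\}$$

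satisfies $|D\mu|(E)\le C/\Lambda$. Choose a uniformly continuous $\tilde\nu$ with $\int|\nu-\tilde\nu|\,d|D\mu|\le\Lambda^{-8}$. Define

$$\lambda_0=\Lambda^{-1}\big(|D\mu|+\mathcal H^1|_\Gamma+\mathcal L^2|_{\Omega_1}\big)+\big(\Lambda^{1/2}1_E+\Lambda^7|\nu-\tilde\nu|\big)|D\mu|,\qquad\lambda=k\lambda_0.$$

Thus $|\lambda|\le Ck\Lambda^{-1/2}$, and $\lambda_0$-almost every point is flat.

Let $r_0$ be associated with $\lambda$ as in Lemma 4.3, and set $r=\max(r_0,R/k)$ and $s=TR/k$. A point $z$ is *small* if $r_0(z)\le s$, and *large* otherwise. For $f\in V_{2k-1}$, put

$$\Phi=\frac{|f|}{W\,r^{1/2}}.$$

Require $f=O(|z-a|^{k+1})$. Since $f$ is bianalytic near $a$, this amounts to $4k+2$ conditions. It makes $f/P$ bianalytic outside $\overline\Omega$. The function $\Phi$ is then continuous, and it tends to zero at infinity by (2.5).

In Steps 3 to 5 we impose further conditions so that

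$$\Phi(z)\le\tfrac12\max\Phi\quad\text{for every }z.\tag{5.3}$$

*Step 3. The cores.* Require $f\in Z_{z_j}^{7m/6}$ for every $j$. By (3.4), this takes at most $7k/2+C_0n$ conditions.

The set $S$ is uniformly flat. By Lemma 3.2(a), the prescribed vanishing passes to limits under rescaling. Compactness and (3.3) therefore give, for large $n$,

$$\|f\|_{z_j,4T^2\vartheta/n}\le(C\vartheta)^{7m/6}\|f\|_{z_j,c_0/n}.$$

On $B(z_j,c_0/n)$, the function $Wr^{1/2}$ varies by a factor of at most $(C/\vartheta)^m$. This follows from (5.2), the Lipschitz continuity of $r$, and $r\ge1/(mn)$. Hence $\Phi\le(C\vartheta^{1/6})^m\max\Phi$ on the cores. Here $C$ is independent of $\vartheta,\Lambda,m$, so a small $\vartheta$ gives (5.3).

*Step 4. Small points outside the cores.* Choose a maximal $s$-separated set $\{y_i\}$ of these points. For large $n$, they lie within $2s$ of $\overline\Omega$. The disks $B(y_i,2s)$ have bounded overlap and $\lambda$-mass greater than $1$. So there are at most $C|\lambda|$ of them.

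Choose $x_i\in B(y_i,2s)$. The disks $B(x_i,3s)$ cover the points in question. For large $m$, the disks $B(x_i,24s)$ stay at distance at least $2\vartheta/n$ from every $z_j$. By (5.2), on these disks

$$W=|P|,\qquad|\zeta|\le C_\vartheta k,\qquad s^2|\zeta'|\le C_\vartheta T^2R^2/m.$$

For large $m$, therefore, $W$ is comparable there to a constant multiple of $|e^{\zeta(x_i)z}|$, with absolute constants. Also $r$ varies by a factor of at most $27T$.

Rescale $B(x_i,24s)$ to the unit disk. Apply Lemma 4.1 with $K=C_\vartheta TR$ and $\theta=\theta(T)$. Its conditions give (5.3) on $B(x_i,3s)$.

Whenever possible, we take $x_i$ with $\operatorname{fl}(x_i,24s)\le\delta(K,\theta)$. That disk then costs $C\log\Lambda$ conditions. The number of disks for which this choice is impossible is at most

$$Ck\,\lambda_0\{z:\operatorname{fl}(z,24s)>\delta(K,\theta)\}=o(k),$$

and each costs $C(\Lambda)$ conditions. This step thus uses at most $Ck\Lambda^{-1/2}\log\Lambda+o(k)$ conditions.

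*Step 5. Large points outside the cores.* Let $z$ be such a point, and let $t=r_0(z)$. For $l=1,2,4$, define

$$U^{(l)}=\begin{cases}B(z,t/l)&\text{if }z\text{ is nonannular},\\ \{y:\ lt/T<|y-o|<Tt/l\}&\text{if }z\text{ is annular}.\end{cases}$$

Then $\lambda(U^{(1)})\le1$. Every point of $U^{(2)}$ is the center of a disk of radius $t/T\ge R/k$ contained in $U^{(1)}$. The term $\mathcal H^1|_\Gamma$ in $\lambda_0$ therefore forces $U^{(2)}\cap\Gamma=\emptyset$.

For $y\in U^{(4)}$, it follows that $|y-z_j|\ge t/T$, and so $|z-z_j|\le(1+T^2)|y-z_j|$. As $z$ lies outside the cores, $|y-z_j|\ge2\vartheta/n$. In particular, $W=|P|$ on $U^{(4)}$.

We claim that the conclusion of Lemma 4.2 holds on $U^{(4)}$. If $U^{(4)}$ misses $\overline\Omega$, then $f/P$ is itself bianalytic there. Otherwise, the area term in $\lambda_0$ gives $t\le CT(\Lambda/k)^{1/2}\to0$. Then $|\zeta|\le C_\vartheta k$ on $U^{(4)}$, and we rescale by $t$, with $K=kt\ge R$.

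If $k|D\mu|(U^{(2)})\le2\Lambda^{-1/2}$, hypothesis (a) holds. If not, then

$$\Lambda^{-1/2}<k|D\mu|(U^{(2)}\setminus E),\qquad k|D\mu|(U^{(2)})\le\Lambda,\qquad k\int_{U^{(2)}}|\nu-\tilde\nu|\,d|D\mu|\le\Lambda^{-7}.$$

Hence some $y_0\in U^{(2)}\setminus E$ has $|\nu(y_0)-\tilde\nu(y_0)|\le\Lambda^{-13/2}$. The oscillations of $\tilde\nu$ and $\zeta/k$ on $U^{(2)}$ tend to zero uniformly. So hypothesis (b) holds with $\tau=i\nu(y_0)$. This proves the claim.

Let $w$ be the function from Lemma 4.2. It is comparable in modulus to $f/P$. Let $h$ be its bianalytic approximation.

*Annular points need no conditions.* Normalize $o=0$ and $t=1$. On $U^{(4)}$ we have $r(y)\le2|y|$, so $|w|\le C|y|^{1/2}\max\Phi$. For large $\Lambda$, the same bound holds for $h=A+\bar yB$ on $8/T<|y|<T/8$. On a slightly smaller annulus, interior estimates give

$$|A|\le C|y|^{1/2}\max\Phi,\qquad|B|\le C|y|^{-1/2}\max\Phi.$$

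The Laurent series of $A$ and $B$ contain only integer powers. Cauchy's estimates on the inner and outer circles therefore give $|h|\le CT^{-1/2}\max\Phi$ for $1/2\le|y|\le2$. Thus

$$\Phi(z)\le\big(CT^{-1/2}+C_{T,\vartheta}\Lambda^{-1/2}\big)\max\Phi,$$

where $C$ depends only on $\alpha,\beta$. This fixes $T$ and gives (5.3).

*Nonannular points need few conditions.* Cover them as in Lemma 4.3. For each center $z$, require $w$ to be orthogonal in $L^2(B(z,t/16))$ to the bianalytic polynomials of degree at most $M$.

On that disk, $w$ differs from the Taylor polynomial of $h$ by at most $(C2^{-M}+C_\vartheta\Lambda^{-1/2})\sup_{U^{(4)}}|w|$. Orthogonality and the interior estimate give a bound of the same form for this polynomial on $B(z,t/32)$. The function $r$ is comparable to $t$ on $U^{(4)}$. So a fixed $M$ gives (5.3) on $B(z,t/32)$. This step uses at most $Ck\Lambda^{-1/2}$ conditions.

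*Step 6. Conclusion.* The total number of conditions is at most

$$\Big(4+\frac72+\frac{C_0}m+C\Lambda^{-1/2}\log\Lambda+o(1)\Big)k,$$

with $C$ independent of $\Lambda$ and $m$. For large $\Lambda$, $m$, and $n$, this is less than $\dim V_{2k-1}=8k-2$. Some nonzero $f$ therefore satisfies all the conditions. But (5.3) forces $\Phi=0$, a contradiction. □

## 6. UNIQUENESS FROM SEVEN LOADS

Let $\mathcal X\subset H^2(\Omega)$ be the Hilbert space of solutions in $\Omega$. Choose potentials $f(g)\in\mathcal X$ that depend linearly and continuously on $g\in\mathcal G$. Then $\mathcal X=f(\mathcal G)+\mathcal T$. For the seven random loads, put

$$Y=\operatorname{span}\{f(g_1),\dots,f(g_7)\}+\mathcal T.$$

**Lemma 6.1.** *With probability one, $d_3(Y,z)=14$ for $\mathcal H^1$-almost every $z$ on every Lipschitz graph in $\Omega$.*

*Proof.* Let $F$ be the set of flat points of $\Omega$ with $d_3(\mathcal X,z)=14$. By Theorem 3.1, it suffices to show that $\{z\in F:d_3(Y,z)<14\}$ almost surely has zero length.

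For $z\in F$, the space $Z_z=\mathcal X\cap Z_z^3$ is closed by Lemma 3.2(a), has codimension $14$, and meets $\mathcal T$ trivially. So the annihilator $L_z$ of $Z_z+\mathcal T$ has dimension six. We have $d_3(Y,z)<14$ exactly when some unit $\ell\in L_z$ vanishes on every $f(g_j)$.

For unit $\ell\in L_z$, the variable $\ell(f(g_j))$ is Gaussian, with variance bounded below in terms of $z$. By Lemma 3.2, for small $r$,

$$\|f\|_{z,r}\le Cr^{19/5}\|f\|\quad(f\in Z_z),\qquad\|f\|_{z,r}\ge cr^{16/5}\|f\|\quad(f\in Z_z^\perp).$$

Write $F$ as a countable union of sets on which all these bounds are uniform, together with the range of $r$ and the angle between $Z_z$ and $\mathcal T$. We work on one such set, and on an event where the $\|g_j\|$ are bounded.

Let $|z-z'|\le d$, and let $f\in Z_z$ be a unit vector. Split $f=f'+f''$ with $f'\in Z_{z'}$ and $f''\perp Z_{z'}$. Then

$$cd^{16/5}\|f''\|\le\|f\|_{z,2d}+\|f'\|_{z',d}\le Cd^{19/5}.$$

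So the unit spheres of $L_z$ and $L_{z'}$ are within $Cd^{3/5}$ of each other.

Cover the set by $Cd^{-2}$ disks of radius $d$ centered in it. At each center, choose a $d^{3/5}$-net of the unit sphere of $L_z$, with $Cd^{-3}$ elements. If the disk contains a point with $d_3(Y,\cdot)<14$, then some $\ell$ in the net satisfies $|\ell(f(g_j))|\le Cd^{3/5}$ for all seven $j$. This has probability at most $Cd^{-3}d^{21/5}$.

The expected sum of the diameters of such disks is therefore at most $Cd^{1/5}$. Letting $d\to0$ and applying Fatou's lemma completes the proof. □

*Proof of Theorem 2.1.* Fix loads for which Lemma 6.1 holds. Let $\omega$ and $\mu'$ satisfy (2.2), and put $\rho=\mu'/\mu\in BV(\omega)$. For every $f\in Y$ and every divergence-free $v\in C_c^\infty(\omega)^2$,

$$\int_\omega\rho\,\operatorname{cof}\nabla^2\varphi\cdot\varepsilon(v)=0.\tag{6.1}$$

This identity is unchanged if a constant is subtracted from $\rho$.

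Suppose that $D\rho\ne0$. By the coarea formula, $|D\rho|$ is an integral of length measures on rectifiable sets. Hence $|D\rho|$-almost every point $z$ has the following properties:

- It is flat, and $d_3(Y,z)=14$.
- It is a Lebesgue point of the polar direction of $D\rho$ with respect to $|D\rho|$.
- The ratio $r^{-3}|D\rho|(B(z,r))$ tends to infinity as $r\to0$.
- It is a Lebesgue point of $\mu$, or a jump point of both $\mu$ and $\rho$ with the same interface.

The last property holds because the diffuse part of $D\rho$ vanishes on the jump set of $\mu$. Fix such a point, and take the polar direction as the $x$-axis.

Choose $r_j\le1/j$ that minimizes $r^{-3}|D\rho|(B(z,r))$ on $(0,1/j]$ up to a factor of two. Subtract the mean from $\rho(z+r_j\cdot)$ and normalize its variation in $B_1$ to one. A subsequence converges weakly in $L^2(B_1)$ to a nondecreasing function $\rho_\infty(x)$. By the choice of $r_j$, the limiting derivative has mass at least $t^3/2$ on $\overline{B_t}$ for $0<t<1$. Thus $0$ lies in the support of the measure $\gamma=\rho_\infty'$.

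By Lemma 3.3(a), along a further subsequence, $Y_\infty$ realizes all fourteen $3$-jets at $0$. By convergence in $H^2_{\rm loc}$, its elements satisfy (6.1) with $\rho_\infty$ in place of $\rho$.

If $z$ is a jump point of $\rho$, then $\rho_\infty$ is a step function. In that case (6.1) says that the shear traction $\varphi_{xy}$ vanishes on $x=0$. This is a nontrivial restriction on the jets, which is a contradiction.

Otherwise the limiting modulus is constant, and $\varphi$ is smooth. Taking the curl of $\operatorname{div}(\rho_\infty\operatorname{cof}\nabla^2\varphi)$ gives

$$\partial_x(\varphi_{xy}\gamma)+\varphi_{yyy}\gamma=0.\tag{6.2}$$

The Taylor polynomial of degree three of $\varphi$ at $0$ can be prescribed arbitrarily within $Y_\infty$. First choose $\varphi_{xy}(0)\ne0$. Then (6.2) is a nonsingular linear ordinary differential equation for $\gamma$ near $0$. Since $0\in\operatorname{supp}\gamma$, the measure $\gamma$ is a smooth positive function there.

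Next choose $\varphi$ with Taylor polynomial $y^3$. Evaluating (6.2) at $0$ gives $6\gamma(0)=0$, again a contradiction.

Hence $D\rho=0$. Since $\omega$ is connected, $\rho$ is constant. □

## 7. CONSEQUENCES FOR THE OPTIMIZATION FORMULATIONS

Let the true modulus $\mu^\dagger$ satisfy (2.1), and fix loads for which Theorem 2.1 holds. Suppose that the mean of $\mu^\dagger$ is known on a set $D\subset\Omega$ of positive area, such as a calibration pad. Put

$$\mathcal A=\Big\{\mu\in BV(\Omega):\ \alpha\le\mu\le\beta,\ \int_D\mu=\int_D\mu^\dagger\Big\}.$$

Let the data $\bar z_j\in H^1(\Omega)^2$ be divergence-free, with trace $g_j$ and $\|\bar z_j-u_j(\mu^\dagger)\|_{H^1}\le\delta$. Consider

$$J_O(\mu)=\frac12\sum_{j=1}^7\|u_j(\mu)-\bar z_j\|_{L^2}^2,\qquad J_E(\mu)=\sum_{j=1}^7\int_\Omega\mu\,|\varepsilon(u_j(\mu)-\bar z_j)|^2.$$

For divergence-free data, the pressure term in the MOLS objective of [6] vanishes, so $J_M=J_E$. This functional is convex. Indeed,

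$$J_E(\mu)=\sum_j\Big(\int_\Omega\mu|\varepsilon(\bar z_j)|^2-\min_v\int_\Omega\mu|\varepsilon(v)|^2\Big),$$

where $v$ ranges over the divergence-free fields with trace $g_j$.

**Theorem 7.1.** *Under these assumptions, let $J$ be $J_O$, $J_M$, or $J_E$.*

(a) *For $\delta=0$, the true modulus is the unique minimizer of $J$ on $\mathcal A$.*

(b) *For $\kappa>0$, the functional $J(\mu)+\kappa|D\mu|(\Omega)$ has a minimizer on $\mathcal A$. If $\kappa\to0$ and $\delta^2/\kappa\to0$, then every choice of minimizers converges to $\mu^\dagger$ in $L^1(\Omega)$, and their total variations converge to that of $\mu^\dagger$.*

*Proof.* If $\delta=0$ and $J(\mu)=0$, then $u_j(\mu)=u_j(\mu^\dagger)$ for every $j$. For $J_E$, this uses Korn's inequality. Theorem 2.1 gives $\mu=c\mu^\dagger$, and the calibration gives $c=1$. This proves (a).

The maps $\mu\mapsto u_j(\mu)$ are continuous on $\mathcal A$ from $L^1$ to $H^1$. Compactness in $BV$ therefore gives minimizers $\mu_\kappa$. Comparison with $\mu^\dagger$ yields

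$$J(\mu_\kappa)+\kappa|D\mu_\kappa|(\Omega)\le C\delta^2+\kappa|D\mu^\dagger|(\Omega).$$

So the minimizers are precompact in $L^1$, and every limit reproduces the seven exact fields. By (a), the limit is $\mu^\dagger$. The displayed inequality and lower semicontinuity give convergence of the total variations. □

Thus, for these loads, a convex problem that uses no pressure data recovers the calibrated modulus, including any inclusion of finite perimeter.
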